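# Measuring the Compressibility of Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound (BB) tree built from variable disjunctions can often be traded for a smaller tree that uses general disjunctions. We ask: *how much smaller can the new tree be?* We determine the answer for a class of pure 0/1 programs that contains a family $\mathcal P_m(F)$, $m\ge2$, for every unsatisfiable constraint system $F$. With variable disjunctions, the smallest tree has size $\Theta(m^d)$, where $d$ is the decision depth of $F$. With general disjunctions, it has size $m^{\kappa}$ up to a polylogarithmic factor, where $\kappa$ is the width of $F$. The bounds are explicit and allow $F$ to grow. They yield programs of polynomial encoding length whose variable-branching trees have exponential size $N$ and cannot be compressed below $N^{1-\varepsilon}$ by any method. They also show that every rational number in $(0,1]$ is the optimal compression exponent of some family, and that disjunctions on two variables can give exponential compression.

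## 1 Introduction

Let $\mathcal P\subseteq[0,1]^n$ be a rational polytope, and take the 0/1 program

$$\min\{\mathbf c^\top\mathbf x:\ \mathbf x\in\mathcal P\cap\mathbb Z^n\}.\tag{1}$$

A **branch-and-bound (BB) tree** for (1) is a rooted binary tree $T$ with a polyhedron $\mathcal Q(v)$ at each node $v$. The root carries $\mathcal P$. The children of $v$ carry the intersections of $\mathcal Q(v)$ with the two sides of a disjunction $(\boldsymbol\pi^\top\mathbf x\le\pi_0)\lor(\boldsymbol\pi^\top\mathbf x\ge\pi_0+1)$, where $(\boldsymbol\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. We call this a **general disjunction**, and a **variable disjunction** if $\boldsymbol\pi$ is a unit vector.

We work with infeasible programs. The tree **refutes** $\mathcal P$ if all of its leaves are empty, so that it certifies the dual bound $\infty$. Let $s_{\rm var}(\mathcal P)$ and $s_{\rm gen}(\mathcal P)$ be the least number of nodes in a refuting tree with variable and with general disjunctions, respectively.

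Muñoz, Paat and Xavier [16] proposed compressing a finished tree with general disjunctions, in order to obtain small certificates and to discover good branching directions. They allow two local operations, which shrink many MIPLIB trees considerably and leave others almost unchanged. They ask for families whose trees can provably be compressed, and about the power of sums of two branching directions.

Whatever operations are allowed, compression is limited by the gap between $s_{\rm var}$ and $s_{\rm gen}$. Measuring this gap requires a lower bound on $s_{\rm gen}$ with the correct exponent. To our knowledge, no such bound was available for pure integer programs whose smallest trees are much larger than their descriptions. For example, published bounds leave open that every such variable-branching tree of size $N$ can be compressed to size about $\sqrt N$. We rule this out.

**Related work.** Jeroslow [14] gave programs on which $s_{\rm var}$ is exponential although one general disjunction suffices. Basu et al. [3] extended his bound to sparse disjunctions. Dadush and Tiwari [6], Dey et al. [8], and Dey and Shah [9] proved exponential lower bounds for general disjunctions. Their instances have either exponentially many constraints or continuous variables on which branching is forbidden.

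For compact pure integer programs, Fleming et al. [10] proved lower bounds when the disjunctions have small coefficients. Gläser and Pfetsch [12] removed this restriction and obtained the bound $2^{\Omega(L^{1/12-\varepsilon})}$ for encoding length $L$. Both arguments translate a tree of size $N$ into another object, a cutting plane proof or a monotone real circuit, whose size can be $N^{\Omega(\log n)}$. They therefore lose at least a logarithmic factor in the exponent, and they cannot distinguish between two polynomial sizes.

Our programs use the index gadget of Raz and McKenzie [18]. Garg et al. [11] showed that this gadget turns resolution width into cutting plane length; see also Lovett et al. [15]. De Rezende et al. [7] proved a version with a nearly tight exponent. These theorems do not apply to BB trees: the trees simulate cutting plane proofs [4], but no polynomial simulation in the other direction is known. For BB trees, Beame et al. [4] used the gadget to bound depth.

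From these works, and from Haken and Cook [13], we borrow the idea of sorting one side of a product set by a linear function and discarding a few rows and columns. Lemma 1 is a variant of the full range lemma in [15]. Section 3.2 adapts the adversary method of Pudlák and Impagliazzo [17].

**Contributions.** In Section 2 we associate programs $\mathcal P_m(F)$ with each unsatisfiable constraint system $F$. Theorem 1 identifies the exponent of $s_{\rm var}$ with the depth of $F$, and the exponent of $s_{\rm gen}$ with its width. It also shows that the local operations of [16] lower the first exponent by at most one.

The main step is the lower bound for general disjunctions in Section 3, which places no restriction on support, coefficients or depth. It works directly on the tree and has two new ingredients. First, we charge each disjunction according to the size of its smaller subtree, which avoids the quasi-polynomial loss. Second, an averaging lemma produces a feasible point at a leaf without decomposing a Farkas certificate.

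Section 4 constructs matching trees from sparse disjunctions. Section 5 derives incompressible trees, exponential compression with support two, and families with any prescribed rational exponent.

## 2 The lifted programs

A **constraint system** $F$ has variables $z_1,\dots,z_k$ with values in $[q]=\{1,\dots,q\}$, where $q\ge2$. It is given by a list of nonempty forbidden partial assignments, called **nogoods**. A partial assignment is **consistent** if it contains no nogood. Throughout, $F$ is unsatisfiable, meaning that no full assignment is consistent.

**Definition 1.** The **depth** $d$ of $F$ is the least number of adaptive queries to the variables that always suffices to reveal a nogood.

A **$w$-strategy** is a nonempty family $\mathcal G$ of consistent partial assignments of size at most $w$ with two properties. It is closed under restriction, and each member of size less than $w$ can be extended within $\mathcal G$ to any further variable. The **width** $\kappa$ of $F$ is the least $w$ for which no $w$-strategy exists.

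We have $1\le\kappa\le d\le k$. Depth counts the values that must be read, while width counts the values that must be remembered at one time. For CNF formulas, $\kappa$ is essentially resolution width [2].

Fix $m\ge2$. The elements of $[k]\times[m]$ are **cells**, and $\{i\}\times[m]$ is **block** $i$. A **pattern** is a set with at most one cell in each block, and a **selection** has exactly one cell in each block. A **coloring** maps the cells to $[q]$. A partial coloring $\varphi$ whose domain is a pattern **induces** the partial assignment that sets $z_i=\varphi(i,a)$ for each $(i,a)\in\operatorname{dom}\varphi$.

**Definition 2.** The polytope $\mathcal P_m(F)$ has variables $x_u,y_{u\sigma}\in[0,1]$ for each cell $u$ and each $\sigma\in[q]$. Its constraints are

$$\sum_{u\in\text{block }i}x_u=1\quad\text{for all }i,\qquad\qquad\sum_{\sigma\in[q]}y_{u\sigma}=1\quad\text{for all }u,\tag{2}$$

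and, for each partial coloring $\varphi$ that induces a nogood,

$$\sum_{u\in\operatorname{dom}\varphi}\bigl(x_u+y_{u\varphi(u)}\bigr)\le2|\operatorname{dom}\varphi|-1.\tag{3}$$

There are $n:=km(q+1)$ variables. If each nogood has at most two variables, as in all of our examples, then there are $O(n^2)$ constraints.

We identify the 0/1 solutions of (2) with pairs $(p,\chi)$ consisting of a selection and a coloring. Such a pair violates (3) exactly when $\operatorname{dom}\varphi\subseteq p$ and $\chi$ extends $\varphi$. Since $F$ is unsatisfiable, $\mathcal P_m(F)$ has no integer point.

For an example, let $k\ge3$ and $q=k-1$, and forbid any two variables from sharing a value. We call this the **pigeonhole system**. The injective partial assignments form a $(k-1)$-strategy, so $\kappa=d=k$. The program asks for a coloring with $k-1$ colors and a selection of $k$ differently colored cells. It is a version of the clique–coloring program studied in [12].

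Finally, we recall the two operations of [16]. *Drop* deletes all descendants of a non-leaf node. *Replace* deletes them and attaches two new leaves using any disjunction. A **local compression** is the result of a sequence of such operations, each reducing the size without weakening the dual bound.

**Theorem 1.** *Let $F$ have width $\kappa$ and depth $d$, and let $\mathcal P=\mathcal P_m(F)$. Set $\ell:=\lceil\kappa\log_2n\rceil$ and $\Lambda:=256\,q\kappa\ell^2$.*

1. *We have*
$$\frac1\ell\Bigl(\frac m\Lambda\Bigr)^{\kappa}\le s_{\rm gen}(\mathcal P)\le4n^{\kappa}.$$
*The upper bound needs only 0/1 directions of support at most $\max\{1,2\kappa-2\}$.*
2. *We have*
$$\Bigl(\frac m{eq}\Bigr)^{d}\le s_{\rm var}(\mathcal P)\le2(qm)^d.$$
3. *If $T$ refutes $\mathcal P$ with variable disjunctions, then every local compression of $T$ has at least $(m/(eq))^{d-1}$ nodes.*

In particular, for fixed $F$ and $m\to\infty$,

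$$s_{\rm gen}=s_{\rm var}^{\,\kappa/d+o(1)}.$$

Up to a constant factor, the lower bound in part 1 also applies to the number of nodes plus cuts in a branch-and-cut proof with split cuts. This follows from a standard simulation. Scale a cut $\mathbf a^\top\mathbf x\le b$ to integer data and branch on it. The side $\mathbf a^\top\mathbf x\ge b+1$ is then refuted by the split that generated the cut.

## 3 Lower bounds

### 3.1 General disjunctions

We will push a product set $A\times B$ of selections and colorings down the tree. Each pair in this set is infeasible, and many pairs will also violate branching inequalities. We show that if the tree is small, then some average of the pairs still lies in a leaf.

Let $X$ be the set of selections and $Y$ the set of colorings, and let $\nu$ be the uniform probability measure on $Y$. For $A\subseteq X$ and a set $Z$ of cells, put $A_Z:=\{p\in A:Z\subseteq p\}$. Let $Y_\varphi$ be the set of colorings that extend $\varphi$. On $X\times Y$, every linear inequality has the form

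$$f(p)+g(\chi)\le\theta.\tag{4}$$

The first lemma says that almost every coloring extends some member of a well spread family.

**Lemma 1.** *Let $h\ge1$ be an integer. Let $\psi$ be a random partial coloring of at most $\kappa$ cells such that $\Pr[Z\subseteq\operatorname{dom}\psi]\le(2hq\kappa)^{-|Z|}$ for every set $Z$ of cells. Then the colorings that extend no possible value of $\psi$ have measure at most $e^{-h/2}$.*

*Proof.* Draw a uniform coloring $\chi$, and independently give each cell a uniform label in $[h]$. For $j\in[h]$, set

$$S_j:=\mathbb E_\psi\Bigl[(hq)^{|\operatorname{dom}\psi|}\cdot\mathbf 1\{\chi\in Y_\psi\text{ and all cells of }\operatorname{dom}\psi\text{ have label }j\}\Bigr].$$

Then $\mathbb ES_j=1$. If $\psi'$ is an independent copy of $\psi$, then

$$\mathbb ES_j^2\le\mathbb E\,(hq)^{|\operatorname{dom}\psi\,\cap\,\operatorname{dom}\psi'|}\le\mathbb E_\psi\sum_{Z\subseteq\operatorname{dom}\psi}(hq)^{|Z|}(2hq\kappa)^{-|Z|}\le\Bigl(1+\frac1{2\kappa}\Bigr)^{\kappa}<2.$$

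By the Cauchy–Schwarz inequality, $\Pr[S_j>0]\ge1/2$. We may therefore fix the labels so that $\sum_j\Pr_\chi[S_j>0]\ge h/2$.

With the labels fixed, the variables $S_j$ depend on disjoint sets of cells and are independent. Hence they all vanish with probability at most $e^{-h/2}$. If some $S_j$ is positive, then $\chi$ extends a possible value of $\psi$. ∎

The second lemma produces the fractional point. Given a pattern $\alpha$ and a selection $p\supseteq\alpha$, a **request** of $p$ is a partial coloring of at most $\kappa$ cells of $p\setminus\alpha$. A request may be empty.

**Lemma 2.** *Let $h\ge1$ be an integer, $\alpha$ a pattern, $\emptyset\ne A\subseteq X_\alpha$ and $B\subseteq Y$. Let $\mathcal H$ be a finite set of linear inequalities. Assume the following.*

1. *$|A_Z|\le(16hq\kappa)^{-|Z|}|A|$ for each set $Z$ of cells disjoint from $\alpha$.*
2. *$\nu(B)>(|\mathcal H|+2)e^{-h/2}$.*
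3. *For each $H\in\mathcal H$, each $p\in A$ has a request $\psi_{H,p}$ such that $(p,\chi)$ satisfies $H$ whenever $\chi\in B$ extends $\psi_{H,p}$.*

*Then some point of $\operatorname{conv}(A\times B)$ satisfies all of $\mathcal H$ and has $x_u\le1/2$ for every cell $u\notin\alpha$.*

*Proof.* Suppose that at least $|A|/8$ members of $A$ each make a request. By assumption 1, the request of a uniformly chosen member meets the hypothesis of Lemma 1. Thus:

($*$) The colorings that extend none of these requests have measure at most $e^{-h/2}$.

We first shrink $B$. Write $H\in\mathcal H$ in the form (4). Let $t_H$ be the largest $t$ such that at least $|A|/8$ members of $A$ have $f(p)\ge t$. Delete each $\chi\in B$ with $t_H+g(\chi)>\theta$. Such a coloring violates $H$ when paired with any of those members, so it extends none of their requests $\psi_{H,p}$. By ($*$), we have deleted measure at most $e^{-h/2}$. After doing this for every $H$, we are left with a set $B'$ with $\nu(B')>2e^{-h/2}$.

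We next shrink $A$. Call $D\subseteq A$ *deficient* if $|D|\le|A|/4$ and its members can be given requests so that at most a fraction $2|D|/|A|$ of $B'$ extends one or more of them. The empty set is deficient. For any deficient set, at least half of $B'$ extends none of the requests, so ($*$) forces $|D|<|A|/8$. Take a largest deficient set $D$, and put $A':=A\setminus D$.

We claim that for each $H\in\mathcal H$ and each real $t$,

$$\Pr_{p\in A'}[f(p)\ge t]\le\Pr_{\chi\in B'}[\theta-g(\chi)\ge t],\tag{5}$$

where both distributions are uniform. If $t\le t_H$, then the right side equals one.

If $t>t_H$, then $E:=\{p\in A':f(p)\ge t\}$ has fewer than $|A|/8$ members, and we may assume that it is nonempty. The set $D\cup E$ has fewer than $|A|/4$ members and is not deficient. Consequently, the fraction of $B'$ that extends some $\psi_{H,p}$ with $p\in E$ exceeds $2|E|/|A|\ge|E|/|A'|$. Each such coloring has $\theta-g(\chi)\ge f(p)\ge t$. This proves (5).

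By (5), the mean of $f$ on $A'$ is at most the mean of $\theta-g$ on $B'$. So the barycenter of $A'\times B'$ satisfies every $H\in\mathcal H$. For $u\notin\alpha$, its coordinate $x_u$ is at most $|A_{\{u\}}|/|A'|\le1/2$. ∎

The third lemma handles a single disjunction. Fix a $(\kappa-1)$-strategy $\mathcal G$. Call a partial coloring **good** if its domain is a pattern and it induces a member of $\mathcal G$.

An inequality $H$ is **guarded** on $(A,B)$ if each $p\in A$ contains a pattern $\beta$ with $|\beta|<\kappa$ such that

$$\chi\in B\text{ and }\chi|_\beta\text{ is good}\quad\Longrightarrow\quad(p,\chi)\text{ satisfies }H.$$

The pattern may depend on $p$, but not on $\chi$. A guarded inequality remains guarded when $A$ and $B$ shrink. We measure the two sets by the weights

$$W_\beta(A):=\Lambda^{|\beta|}\,\frac{|A_\beta|}{m^k},\qquad V_\varphi(B):=n^{2|\operatorname{dom}\varphi|}\,\nu(B\cap Y_\varphi).$$

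Observe that $W_\beta(A)\le(\Lambda/m)^{|\beta|}$.

For $\tau>0$, a **$\tau$-state** is a triple $(\varphi,A,B)$ in which $\varphi$ is good with domain $\alpha$, $A\subseteq X_\alpha$, $B\subseteq Y_\varphi$, and

$$W_\alpha(A)\ge\tau,\qquad V_\varphi(B)\ge\tau,\qquad W_\gamma(A)\le2\tau\ \text{ for all patterns }\gamma\supseteq\alpha.$$

**Lemma 3.** *Assume $\Lambda<m$ and $\tau>(\Lambda/m)^\kappa$. Let $\varphi$ be good with domain $\alpha$, and let $A\subseteq X_\alpha$ and $B\subseteq Y_\varphi$. Let $H$ and $H'$ be the two sides of a general disjunction, in either order. Then at least one of the following holds.*

*(a) There is a $\tau$-state $(\varphi',A',B')$ with $A'\subseteq A$ and $B'\subseteq B$ such that every pair in $A'\times B'$ satisfies $H'$.*

*(b) There are $A'\subseteq A$ and $B'\subseteq B$ such that $H$ is guarded on $(A',B')$ and*

$$W_\alpha(A\setminus A')\le\tau,\qquad V_\varphi(B\setminus B')\le\frac{\tau}{1-1/n}.$$

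*Proof.* Write $H'$ in the form (4), and list $A$ in order of nondecreasing $f$. Along this list, the sets

$$B(p):=\{\chi\in B:(p,\chi)\text{ satisfies }H'\}$$

can only shrink.

We scan the list while maintaining a pool $R$, which starts empty. When we reach $p$, we look for a pattern $\beta$ with $\alpha\subseteq\beta\subseteq p$ and $W_\beta(R\cup\{p\})\ge\tau$. If there is none, then we add $p$ to $R$. Otherwise we *reject* $p$ and record one such pattern $\beta(p)$.

At all times, $W_\gamma(R)<\tau$ for every $\gamma\supseteq\alpha$. Each recorded pattern satisfies $(\Lambda/m)^{|\beta(p)|}\ge\tau$, so $|\beta(p)|<\kappa$.

Suppose that $V_{\varphi'}(B(p))\ge\tau$ for some rejected $p$ and some good $\varphi'$ with domain $\beta(p)$. Using the pool at the time of that rejection, set

$$A':=(R\cup\{p\})_{\beta(p)},\qquad B':=B(p)\cap Y_{\varphi'}.$$

The members of $R$ precede $p$, so all of $A'\times B'$ satisfies $H'$. A single selection contributes at most $(\Lambda/m)^k<\tau$ to any weight. Hence $W_\gamma(A')\le2\tau$ for all $\gamma\supseteq\beta(p)$, and (a) holds.

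Suppose instead that no such $p$ and $\varphi'$ exist. Let $A'$ be the set of rejected selections. Then $A\setminus A'$ is the final pool, so $W_\alpha(A\setminus A')<\tau$.

For each recorded pattern $\beta$, let $p_\beta$ be the first selection that recorded it. Obtain $B'$ from $B$ by deleting $B(p_\beta)\cap Y_{\varphi'}$ for every recorded $\beta$ and every good $\varphi'$ with domain $\beta$. Each deleted set has measure less than $\tau n^{-2|\beta|}$, and it is empty unless $\varphi'$ extends $\varphi$. At most $n^j$ partial colorings extend $\varphi$ by $j$ cells. Therefore

$$V_\varphi(B\setminus B')\le\tau\sum_{j\ge0}n^jn^{-2j}=\frac\tau{1-1/n}.$$

Now take $p\in A'$ and $\beta=\beta(p)$, and let $\chi\in B'$ be such that $\chi|_\beta$ is good. Since $\chi$ was not deleted, it lies outside $B(p_\beta)$, which contains $B(p)$. The integer point $(p,\chi)$ thus violates $H'$ and must satisfy $H$. This proves (b). ∎

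*Proof of the lower bound in Theorem 1, part 1.* Suppose that $T$ refutes $\mathcal P$ and has $N$ leaves, where $N\ell<(m/\Lambda)^\kappa$. Then $\Lambda<m$ and $N<m^\kappa$. It follows that $1+\log_2N\le\ell$ and $2\ell\le n$. For $1\le s\le N$, define

$$\tau(s):=\frac{s(1+\log_2s)}{N(1+\log_2N)}.$$

Then $\tau(N)=1$ and $\tau(s)\ge1/(N\ell)>(\Lambda/m)^\kappa$.

Call a node $v$ whose subtree has $s$ leaves *active* if there is a $\tau(s)$-state $(\varphi,A,B)$ such that every branching inequality on the path from the root to $v$ is guarded on $(A,B)$. The root is active, with state $(\emptyset,X,Y)$. Choose an active node $v$ with $s$ as small as possible. Fix its state, and put $\alpha:=\operatorname{dom}\varphi$.

*Step 1: descending to a leaf.* Walk from $v$ to a leaf $v^*$, always entering a child whose subtree has the most leaves. Let $v_1,\dots,v_r$ be the children that were not entered, and let $s_j$ be the number of leaves in the subtree of $v_j$. We have $s_j\le s/2$ and $\sum_js_j<s$. Hence

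$$\sum_j\tau(s_j)\le\frac{s\log_2s}{N(1+\log_2N)}\le\Bigl(1-\frac1\ell\Bigr)\tau(s).\tag{6}$$

At step $j$ of the walk, apply Lemma 3 to the current sets. Use $\tau=\tau(s_j)$, and let $H'$ be the side leading to $v_j$. Outcome (a) would make $v_j$ active, because $H'$ would be guarded by the empty pattern and the earlier inequalities would stay guarded. This is impossible by the choice of $v$. So outcome (b) holds, and we continue with the sets it provides.

We arrive at $v^*$ with sets $A^*\subseteq A$ and $B^*\subseteq B$ on which every branching inequality above $v^*$ is guarded. By (6) and $n\ge2\ell$,

$$W_\alpha(A^*)\ge\frac{\tau(s)}\ell,\qquad V_\varphi(B^*)\ge\tau(s)\Bigl(1-\frac{1-1/\ell}{1-1/(2\ell)}\Bigr)\ge\frac{\tau(s)}{2\ell}.\tag{7}$$

*Step 2: finding a point in the leaf.* Let $\mathcal H$ consist of the branching inequalities above $v^*$ and the constraints (3) that involve at most one cell outside $\alpha$. The latter involve at most $\kappa$ cells, so there are at most $n^\kappa$ of them. Thus $|\mathcal H|+2\le N+1+n^\kappa\le2n^\kappa$. We check the assumptions of Lemma 2 for $(A^*,B^*)$ with $h=8\ell$.

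For assumption 1, let $Z$ be nonempty and disjoint from $\alpha$. We may assume that $\alpha\cup Z$ is a pattern. Then $W_{\alpha\cup Z}(A^*)\le2\tau(s)$, and (7) gives

$$\frac{|A^*_Z|}{|A^*|}\le2\ell\Lambda^{-|Z|}\le\Bigl(\frac\Lambda{2\ell}\Bigr)^{-|Z|}=(16hq\kappa)^{-|Z|}.$$

For assumption 2, use (7) together with $|\alpha|\le\kappa-1$, $n^\kappa\le2^\ell$ and $e^4>2^5$:

$$\nu(B^*)\ge\frac{n^{-2\kappa+2}}{2\ell^2N}>n^{-3\kappa}\ge2n^\kappa e^{-4\ell}\ge(|\mathcal H|+2)e^{-h/2}.$$

For assumption 3, fix $p\in A^*$. First let $H$ be a branching inequality, guarded at $p$ by the pattern $\beta$. The restriction of $\varphi$ to $\alpha\cap\beta$ is good. Because $|\beta|\le\kappa-1$, the strategy extends it to a good coloring of $\beta$. Let $p$ request the part of this coloring on $\beta\setminus\alpha$. Any $\chi\in B^*$ that extends the request also extends $\varphi$. So $\chi|_\beta$ is good, and $(p,\chi)$ satisfies $H$.

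Next let $H$ be the constraint (3) of a partial coloring $\varphi_0$. There are three cases.

- If $\operatorname{dom}\varphi_0\not\subseteq p$, then the empty request works.
- If $\operatorname{dom}\varphi_0\subseteq\alpha$, then the empty request works because $\varphi$ induces a consistent assignment.
- Otherwise, $\operatorname{dom}\varphi_0$ contains a cell $u\in p\setminus\alpha$, and $p$ requests a color other than $\varphi_0(u)$ on $u$.

Lemma 2 now gives a point that satisfies $\mathcal H$. Being a convex combination of pairs, it also satisfies (2) and the variable bounds. Each remaining constraint (3) involves at least two cells with $x_u\le1/2$, so it holds as well. Hence $\mathcal Q(v^*)\ne\emptyset$, a contradiction. ∎

### 3.2 Variable disjunctions and local compression

*Proof of the lower bounds in Theorem 1, parts 2 and 3.* For part 2, let $T$ refute $\mathcal P$ with variable disjunctions, and set $r:=d$. For part 3, let $T$ be a local compression of such a tree, and set $r:=d-1$. We may assume $r\ge1$.

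Call a node *terminal* if it is a leaf or uses a non-variable disjunction. Since replace only creates leaves, both children of a node of the second kind are empty leaves. We may assume that each variable disjunction has $\pi_0=0$. Otherwise one side is redundant, and the node can be replaced by the corresponding child.

By the definition of depth, some adversary answers any $d-1$ adaptive queries to $F$ consistently. Fix such an adversary, with later answers arbitrary.

Draw $(p,\chi)$ uniformly and walk down from the root. Initially all cells are *untouched* and all blocks are *closed*. At a node that branches on a variable of a cell $u$ in block $i$, do the following.

1. Mark $u$ as touched.
2. If block $i$ is closed, and either $u\in p$ or only one cell of the block remains untouched, then *open* the block. To do so, ask the adversary for $z_i$ and give this color to the cell of $p$ in the block.
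3. Move to the child whose branching inequality the current pair $(p,\chi)$ satisfies.

Stop as soon as $r$ blocks are open or a terminal node is reached. A recolored cell occurs in no earlier branching, so the current pair satisfies every branching inequality on the path.

*The walk always opens $r$ blocks.* Suppose that it reaches a terminal node $v$ with fewer open blocks. Each closed block has at least two untouched cells, including its cell of $p$. In each closed block, change $(p,\chi)$ on that cell and on one other untouched cell by setting $x_u=1/2$ and $y_{u\sigma}=1/q$ for all $\sigma$. Call the resulting point $\boldsymbol\xi$.

In a closed block we have $x_u+y_{u\sigma}\le1$ for all $u$ and $\sigma$. So $\boldsymbol\xi$ satisfies each constraint (3) that involves a closed block. It satisfies the others because the adversary's answers are consistent. Hence $\boldsymbol\xi\in\mathcal Q(v)$, and $v$ is not a leaf.

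We are therefore in part 3. At most $d-2$ blocks are open, and the direction $\boldsymbol\pi$ used at $v$ takes values in $(\pi_0,\pi_0+1)$ on $\mathcal Q(v)$. In particular, it takes equal values at any two points of $\mathcal Q(v)$ with integral difference.

Take a closed block $i$, and let $\sigma$ be the answer the adversary would give if asked for $z_i$ next. Modify $\boldsymbol\xi$ in this block by selecting any untouched cell, coloring it $\sigma$, and coloring the other untouched cells arbitrarily. These points lie in $\mathcal Q(v)$ for the same reason that $\boldsymbol\xi$ does, and their differences are integral.

Comparing these points shows two things. For each untouched cell $u$ of the block, $\boldsymbol\pi$ has equal coefficients on $y_{u1},\dots,y_{uq}$. It also has equal coefficients on the variables $x_u$ of these cells. Hence $\boldsymbol\pi$ has the same value at $\boldsymbol\xi$ as at the integer point $(p,\chi)$. This contradicts $\pi_0<\boldsymbol\pi^\top\boldsymbol\xi<\pi_0+1$.

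*No stopping node is likely.* Fix a node $v$ at which the walk can stop. Let $Z$ be the set of cells whose $y$-variables are branched on above $v$. Form $Z'$ by adding to $Z$ at most one cell from each block: the cell with $x_u\ge1$ on the path if there is one, and otherwise the untouched cell if it is unique. Cells are added only from open blocks, so $|Z'|\le|Z|+r$.

If the walk stops at $v$, then $p$ has at least $r$ cells in $Z'$ and at most $r$ cells in $Z$. Given $p$, the cells of $Z\setminus p$ keep their independent uniform colors. Each of them agrees with the path with probability at most $1-1/q$. The probability of stopping at $v$ is therefore at most

$$\frac{(|Z|+r)^r}{r!\,m^r}\,e^{-(|Z|-r)/q}\le\Bigl(\frac qm\Bigr)^re^{2r/q}\le\Bigl(\frac{eq}m\Bigr)^r.$$

Here we used $t^r/r!\le e^t$ with $t=(|Z|+r)/q$. The stopping probabilities sum to one, so $T$ has at least $(m/(eq))^r$ nodes. ∎

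## 4 A compression algorithm

We now prove the upper bounds in Theorem 1. Both constructions are standard in spirit; compare [4] and [7, Lemma 2.7].

To **resolve** block $i$ at a node, branch in turn on $m-1$ of its $x$-variables, continuing each time on the zero side. By (2), each of the $m$ resulting nodes has $x_u=1$ for some cell $u$ of the block. At each of them, branch in the same way on the $y$-variables of $u$. This gives $mq$ leaves, each with $x_u=y_{u\sigma}=1$ for some $u$ and $\sigma$.

For part 2, follow an optimal query strategy for $F$ and resolve each queried block. The tree has at most $(mq)^d$ leaves, and a constraint (3) makes each of them empty.

For part 1, we use disjunctions to record conclusions so that they need not be derived again.

**Algorithm 1.** Let $\mathcal L$ be the list of nogoods, and let $v$ be the root. Repeat the following steps.

1. Find a partial assignment $\rho$ with $|\rho|<\kappa$ that contains no member of $\mathcal L$, together with a further variable $z_i$ such that every extension of $\rho$ to $z_i$ contains a member of $\mathcal L$.
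2. If $\rho=\emptyset$, then resolve block $i$ at $v$ and stop.
3. For each partial coloring $\varphi$ inducing $\rho$, in turn, branch at $v$ on the disjunction whose first side is inequality (3) for $\varphi$. Resolve block $i$ at the second child, and move $v$ to the first child.
4. Add $\rho$ to $\mathcal L$.

Step 1 cannot fail. If it did, then the partial assignments of size at most $\kappa$ that contain no member of $\mathcal L$ would form a $\kappa$-strategy. No $\rho$ is chosen twice, so the algorithm stops.

At the start of each round, $\mathcal Q(v)$ satisfies (3) for every partial coloring that induces a member of $\mathcal L$. At a second child in Step 3, all variables in the inequality of $\varphi$ equal one. By the choice of $z_i$, every leaf created by resolving block $i$ is then empty. The same holds in Step 2. Thus the tree refutes $\mathcal P$.

At most $2n^{\kappa-1}$ partial colorings have fewer than $\kappa$ cells, and each contributes at most $mq\le n$ leaves. So the tree has at most $4n^\kappa$ nodes. Its non-variable directions are 0/1 vectors of support at most $2\kappa-2$. This completes the proof of Theorem 1. ∎

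The running time is polynomial in $n^\kappa$ and the size of $F$. For fixed $F$, the output is within a factor $O(\log^{2\kappa+1}m)$ of the smallest refuting tree. On these programs, dense directions and large coefficients can gain no more than that factor.

## 5 Compressible and incompressible trees

Our first consequence is that variable branching can be essentially optimal, even when its trees are far larger than the program.

**Corollary 1.**

1. *For every $\varepsilon>0$, there are $\gamma>0$ and an infinite family of pure 0/1 programs such that, with $L$ the encoding length,*
$$s_{\rm var}\ge2^{L^\gamma}\qquad\text{and}\qquad s_{\rm gen}\ge s_{\rm var}^{\,1-\varepsilon}.$$
2. *For every fixed $k\ge3$, there are pure 0/1 programs with $O(m)$ variables and $O(m^2)$ constraints such that*
$$s_{\rm var}=\Theta(m^k)\qquad\text{and}\qquad s_{\rm gen}=\Omega\bigl(s_{\rm var}/\log^{2k+1}s_{\rm var}\bigr).$$

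*Proof.* Use the pigeonhole system, for which $\kappa=d=k$. Part 2 is Theorem 1 with $k$ fixed.

For part 1, choose an integer $C\ge5$ with $5/(C+1)<\varepsilon$. Set $m=k^C$ and let $k$ grow. The encoding length is polynomial in $k$, and $\Lambda=O(k^4\log^2k)$. Theorem 1 gives

$$s_{\rm gen}\ge k^{(C-4-o(1))k}\qquad\text{and}\qquad s_{\rm var}\le2k^{(C+1)k}.$$

Since $s_{\rm var}\ge s_{\rm gen}$, both claims follow for large $k$. ∎

The next result concerns the sums of two directions proposed in [16]. They can shrink every variable-branching tree of a program exponentially, including those from strong branching. Local compression misses this gain even when it may use all directions. The gap is analogous to that between tree-like and general resolution [5].

**Corollary 2.** *For each $k\ge2$, there is a pure 0/1 program of encoding length polynomial in $k$ with the following properties.*

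1. *Every refuting tree with variable disjunctions has at least $2^k$ nodes, and each of its local compressions has at least $2^{k-1}$ nodes.*
2. *Some refuting tree has $O(k^6)$ nodes and uses only unit vectors and sums of two unit vectors.*

*Proof.* We use the standard iteration principle. Let $q=k$. Forbid $z_1=1$, forbid $z_i=j$ for $j<i$, and forbid the pair $(z_i=j,\ z_j=j)$ for $j>i$.

A 2-strategy would contain an assignment $z_i=j$ with $j>i$, since it must assign $z_1$. Take one with $i$ largest. Any consistent extension to $z_j$ has $z_j>j$, which contradicts the choice of $i$. So no 2-strategy exists, the system is unsatisfiable, and $\kappa\le2$.

For the depth, let an adversary answer $z_i=i$ unless $i$ is the smallest unqueried index. In that case it answers with the next smallest unqueried index. The first $k-1$ answers are consistent, so $d=k$. Now apply Theorem 1 with $m=6k$. ∎

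Finally, every intermediate rational exponent occurs. Write $\operatorname{tw}(G)$ for the treewidth of a graph $G$. The treedepth $\operatorname{td}(G)$ of a connected graph is one for a single vertex. Otherwise it is $1+\min_v\max_C\operatorname{td}(C)$, where $C$ ranges over the components of $G-v$.

**Corollary 3.** *For each connected graph $G$ with at least two vertices, there is a system $F$ with nogoods of size at most two such that $\mathcal P_m(F)$ has*

$$s_{\rm var}=\Theta\bigl(m^{\operatorname{td}(G)}\bigr)\qquad\text{and}\qquad s_{\rm gen}=m^{\operatorname{tw}(G)+1+o(1)}.$$

*Consequently, for each rational $\lambda\in(0,1]$, there is a family with $s_{\rm gen}=s_{\rm var}^{\,\lambda+o(1)}$.*

*Proof.* We use the usual parity system on $G$; compare [1]. Prescribe odd parity at one vertex and even parity at the others. The variable of a vertex encodes 0/1 labels on its incident edges. Forbid unused values, values of the wrong parity, and pairs of values that disagree on an edge.

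Take a consistent assignment to a vertex set $I$. The *charge* of a component of $G-I$ is the sum, modulo two, of its prescribed parities and the labels on the edges leaving it. When a vertex is unassigned, the charge of its new component is the sum of the charges that it absorbs. The charges therefore sum to one, and no full assignment is consistent.

Conversely, let $v$ lie in a component $C$ of $G-I$. Every component of $C-v$ is adjacent to $v$. Hence a consistent value at $v$ can give these components any charges whose sum is the charge of $C$.

A questioner who always queries an optimal vertex of an odd component finds a nogood within $\operatorname{td}(G)$ queries. An adversary can keep exactly one component odd, passing its charge to a piece of largest treedepth whenever it is split. This treedepth falls by at most one per query, so the first $\operatorname{td}(G)-1$ answers are consistent. Thus $d=\operatorname{td}(G)$.

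Let $w=\operatorname{tw}(G)$. Seymour and Thomas [19] show that one can choose a component $C(I)$ of $G-I$ for each $I$ with $|I|\le w$, so that $C(I')\subseteq C(I)$ whenever $I\subseteq I'$. The consistent assignments to such sets $I$ whose only odd component is $C(I)$ form a $w$-strategy.

A $(w+1)$-strategy would produce a full consistent assignment, by restricting and extending from bag to bag in a tree decomposition of width $w$. Thus $\kappa=w+1$, and Theorem 1 gives the first claim.

For the second claim, take $a\ge0$ and $j\ge2$. Join every vertex of a clique on $a$ vertices to every vertex of a path on $2^j-1$ vertices. The resulting graph has treewidth $a+1$ and treedepth $a+j$. The ratios $(a+2)/(a+j)$ include every rational number in $(0,1]$. ∎

## 6 Conclusion & Future Work

On the programs $\mathcal P_m(F)$, variable branching pays a factor of about $m$ for each value it reads. General branching pays this factor only for each value it must remember, and no choice of disjunctions does substantially better. In particular, no compression method can guarantee to reduce the exponent of a large tree.

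Several questions remain. First, is the polylogarithmic gap in Theorem 1 necessary? Second, which parameter of $F$ gives the exponent when the support of the disjunctions lies strictly between $1$ and $2\kappa-2$? Third, the trees in Corollary 1 are exponential only in a small power of the number of variables. Is there a compact pure 0/1 program with $n$ variables and $s_{\rm gen}\ge2^{(1-\varepsilon)n}$? Finally, our programs are constructed for the analysis. It would be useful to know whether a notion of width predicts which benchmark trees compress well.

## References

1. Atserias, A., Bulatov, A., Dalmau, V.: On the power of $k$-consistency. ICALP (2007)
2. Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. J. Comput. Syst. Sci. 74 (2008)
3. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. arXiv:2011.05474
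4. Beame, P., Fleming, N., Impagliazzo, R., Kolokolova, A., Pankratov, D., Pitassi, T., Robere, R.: Stabbing planes. ITCS (2018)
5. Ben-Sasson, E., Impagliazzo, R., Wigderson, A.: Near optimal separation of tree-like and general resolution. Combinatorica 24 (2004)
6. Dadush, D., Tiwari, S.: On the complexity of branching proofs. CCC (2020)
7. de Rezende, S.F., Fleming, N., Janett, D.A., Nordström, J., Pang, S.: Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267
8. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. 198 (2023)
9. Dey, S.S., Shah, P.: Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965
10. Fleming, N., Göös, M., Impagliazzo, R., Pitassi, T., Robere, R., Tan, L.-Y., Wigderson, A.: On the power and limitations of branch and cut. CCC (2021)
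11. Garg, A., Göös, M., Kamath, P., Sokolov, D.: Monotone circuit lower bounds from resolution. Theory Comput. 16 (2020)
12. Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320
13. Haken, A., Cook, S.A.: An exponential lower bound for the size of monotone real circuits. J. Comput. Syst. Sci. 58 (1999)
14. Jeroslow, R.G.: Trivial integer programs unsolvable by branch-and-bound. Math. Program. 6 (1974)
15. Lovett, S., Meka, R., Mertz, I., Pitassi, T., Zhang, J.: Lifting with sunflowers. ITCS (2022)
16. Muñoz, G., Paat, J., Xavier, Á.S.: Compressing branch-and-bound trees. Math. Program. 210 (2025)
17. Pudlák, P., Impagliazzo, R.: A lower bound for DLL algorithms for $k$-SAT. SODA (2000)
18. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19 (1999)
19. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. J. Combin. Theory Ser. B 58 (1993)
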